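# The price of linear sample complexity for polynomial models with Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regression of a polynomial of fixed degree $m$ that depends on $d$ Gaussian regressors through $r$ unknown directions. About $dr+r^m$ samples determine such a polynomial. For constant $r$, Chen & Meka (2020) and Damian, Lee & Bruna (2025) gave efficient algorithms whose sample size is nearly linear in $d$, up to a factor that depends on the model. We show that this factor cannot be polynomial in $r$. For a well-conditioned polynomial, even without noise, statistical query algorithms and low-degree tests need about $\min\{d\exp(r^{c}),\,d^{\lfloor m/2\rfloor/2}/\mathrm{poly}(r)\}$ samples. Polylogarithmic rank thus already forces $d^{\Omega(m)}$ samples. Conversely, every two-layer polynomial network of norm $B$, of any width, can be learned efficiently to accuracy $\epsilon$ from $d\exp((B/\epsilon)^{C})$ samples. The two bounds match up to the power in the exponential.

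## 1 Introduction

Suppose that an unknown polynomial $F:\mathbb R^d\to\mathbb R$ of degree at most $m$ is observed through $n$ independent samples
$$y_i=F(x_i)+\xi_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad i=1,\dots,n. \tag{1}$$
The noise $\xi_i$ is independent of $x_i$ and may be zero. The degree is a constant throughout, and the goal is to estimate $F$ in $L^2$. Least squares does this with about $d^m$ samples. Two standard assumptions should allow for far fewer.

* **Low rank:** $F(x)=G(U^Tx)$, where $U\in\mathbb R^{d\times r}$ has orthonormal columns. This is the polynomial *multi-index model*. Phase retrieval is the case $r=1$, $m=2$.
* **Bounded norm:** $F$ is a two-layer network of arbitrary finite width,
$$F(x)=\sum_t a_t\,\sigma_t(w_t^Tx),\qquad |w_t|=1,\quad \deg\sigma_t\le m,\quad \|\sigma_t\|_2\le1,\quad \sum_t|a_t|\le B. \tag{2}$$
We call this class $\mathcal F_m(B)$.

Every unit-norm polynomial of rank $r$ lies in $\mathcal F_m(Cr^{m/2})$. Indeed, it has at most $(r+1)^m$ Hermite terms, and each involves at most $m$ directions.

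### 1.1 Prior art

If computation is free, a search over a net learns a rank-$r$ polynomial to constant accuracy from $\tilde O(dr+r^m)$ samples. Efficient methods that only correlate $y$ with functions of $x$ need about $d^{m/2}$ samples, even for $r=1$ [4].

This gap disappears once the labels may be transformed. Chen and Meka [3] observed that a large value of $|y|$ forces $|U^Tx|$ to be large. From this they obtained an efficient algorithm that uses
$$n=C(r,m,\kappa)\cdot d\cdot\mathrm{polylog}(d/\epsilon) \tag{3}$$
noiseless samples, where $\kappa$ is the condition number of $\mathbb E[\nabla G\nabla G^T]$. The theory of generative exponents [5, 6] reaches the same conclusion: every fixed polynomial link has exponent at most two, so the sample size is linear in $d$.

**What if the rank grows?** These results treat $r$ as a constant. For growing rank, the strongest lower bound we know is due to Oko, Song, Suzuki and Wu [14]. For $r\asymp d^{\gamma}$, they construct sums of univariate polynomials that cost statistical query algorithms any prescribed power of $d$. Their degree, however, depends on $\gamma$ and on that power. They need a polynomial whose first $L$ powers have no low-order Hermite coefficients, and in one variable $L$ is bounded in terms of the degree [10]. At fixed degree, the resulting bound is at most $d\cdot\mathrm{poly}(r)$.

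### 1.2 Our contribution

To our knowledge, the following question has remained open: *for fixed degree, can low-rank polynomials be learned efficiently from $d\cdot\mathrm{poly}(r)$ samples? If not, what does linear dependence on $d$ cost?*

We answer the first part negatively, for statistical queries and for low-degree tests. The main step is to construct polynomials of *fixed* degree $2k$, in $\mathrm{poly}(L)$ variables, whose first $L$ powers are uncorrelated with every polynomial of degree less than $k$.

These requirements form a system of polynomial equations of degree $L$, which we solve in a lifted space. We map $x$ to $L$ features $\zeta_1,\dots,\zeta_L$ of degree $k$. They are almost Gaussian, and almost independent of all polynomials of lower degree. We then look for a solution of the form
$$g=\sum_{a=1}^Lc_a\,(1+\zeta_a+u_a)^2, \tag{4}$$
with small corrections $u_a$ of degree less than $k$. After a Hermite expansion in the lifted variables, the system is linear in $u$ up to a small remainder. When the $c_a$ are shifted Chebyshev nodes, the linear part is a discrete sine transform. It is therefore well conditioned, which keeps the number of variables polynomial in $L$.

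**Guarantees.** Let $k=\lfloor m/2\rfloor\ge3$. Up to logarithmic factors, rank-$r$ polynomials with $\kappa=O(1)$ require (Thm. 2.1)
$$n\gtrsim\min\big\{d\exp(r^c),\ (d/r^3)^{k/2}\big\}. \tag{5}$$
In the other direction, all of $\mathcal F_m(B)$ is efficiently learnable, with no condition on the weights, from (Thm. 2.2)
$$n=d\exp\big((B/\epsilon)^C\big). \tag{6}$$

**Remark 1 (Scope).** The bound (5) concerns the two models of computation defined in Sec. 2.2.1, not all polynomial-time algorithms. Both models permit arbitrary transformations of the labels.

### 1.3 Relevant literature and outlook

We take from [14] the plan of cancelling the first few powers of a link and then averaging independent copies of it. Defilippis et al. [7] study related gaps for noisy single-index and separable models. The passage from conditional Hermite coefficients to computational lower bounds follows [5, 6, 8, 9]. The approximate normality of features such as $\zeta_a$ is classical [13]. What is new is the exact cancellation of arbitrarily many powers at fixed degree.

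Our algorithm correlates powers of $y$ with the lifted regressor $xx^T-I$. This regressor underlies principal Hessian directions [11], and Thrampoulidis and Rawat [15] use it for unknown even links. Exploiting large labels, and conditioning on the directions already found, are ideas of [3]. With unbounded width no low-dimensional subspace determines $F$, so a new argument is needed (Lemma 3.2).

We have not determined the best powers in (5) and (6), or the exact exponent of $d$ at polylogarithmic rank.

**Notation.** Norms $\|\cdot\|_p$ and inner products of functions refer to the standard Gaussian measure, and $|\cdot|$ is the Euclidean norm. We write $\mathrm{He}_\alpha$ for the monic Hermite polynomials and $h_\alpha$ for the orthonormal ones. The operator $T_t$ multiplies the Hermite component of degree $j$ by $t^j$. For a subspace $V$, the coordinates of $x$ in $V$ are $x_V$. The constants $c,C>0$ depend only on $m$ and may change between lines.

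We use three standard facts about a nonzero polynomial $f$ of degree at most $j$. They are hypercontractivity ($p\ge2$), the Poincaré inequality with its converse, and the Carbery–Wright inequality [2]:
$$\|f\|_p\le p^{j/2}\|f\|_2,\qquad \operatorname{Var}f\le\mathbb E|\nabla f|^2\le j\operatorname{Var}f,\qquad \mathbb P\big(|f|\le\eta\|f\|_2\big)\le Cj\eta^{1/j}.$$
The first two can be found in [1].

**Organization.** Sec. 2 states the results. Sec. 3 gives the construction and the other main steps. The appendix contains the remaining proofs.

## 2 Sample complexity of polynomial models

### 2.1 An example: Polylogarithmic rank

**Corollary 2.1.** *Fix $m\ge6$, and let the noise be zero or standard Gaussian. Consider learning unit-norm polynomials of degree at most $m$ and rank at most $r$ to $L^2$ error $1/2$.*

1. *If $r\le(\log d)^c$, then $d^{1+o(1)}$ samples and polynomial time suffice.*
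2. *If $r\ge(\log d)^C$, then any algorithm that makes $\mathrm{poly}(d)$ queries to $\mathrm{VSTAT}(n)$ needs $n\ge d^{\lfloor m/2\rfloor/2}/\mathrm{polylog}(d)$.*

The first part is Thm. 2.2 below with $B=Cr^{m/2}$. The second is Thm. 2.1 at rank $\lfloor(\log d)^C\rfloor$. At that rank, exhaustive search needs only $\tilde O(d)$ samples.

### 2.2 General results

#### 2.2.1 Models of computation

Let $d'=\lfloor d/r\rfloor$, and fix $r$ disjoint sets of $d'$ coordinates. Draw the columns $U_1,\dots,U_r$ of $U$ independently, with $U_i$ uniform on the unit sphere of the $i$th set. Given $G$, put $F_U(x)=G(U^Tx)$ and let $P_U$ be the law of one sample from (1). Under the null law $P_0$, the variables $x$ and $y$ have the same marginals but are independent.

**Definition 1 (Low-degree test).** A test of degree $D$ is a polynomial of total degree at most $D$ in $x_1,\dots,x_n$ whose coefficients are square-integrable functions of $y_1,\dots,y_n$. We write $\mathbb E_0$ for expectation under $P_0^{\otimes n}$, and $\mathbb E_1$ for expectation under $P_U^{\otimes n}$ with random $U$.

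**Definition 2 (Statistical queries [9]).** Given a function $f(x,y)\in[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$.

#### 2.2.2 Main results

**Theorem 2.1 (Lower bound).** *Let $m\ge6$ and $k=\lfloor m/2\rfloor$. For every $r\ge C$ there is a polynomial $G$ on $\mathbb R^r$ of degree $2k$, mean zero and variance one, with the following properties. It depends on at least $r/2$ variables, on which $\mathbb E[\nabla G\nabla G^T]$ has condition number at most $C$. Moreover, for every $d\ge r$ and every noise distribution:*

*(a) If $1\le n\le c\min\{d\exp(r^c),\,(d/(r^2D))^{k/2}\}$, then every test $f$ of degree $D$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le0.1\sqrt{\operatorname{Var}_0f}.$$

*(b) Let $\Delta=\log(Qd)$. If $1\le n\le c\min\{d\exp(r^c)/\Delta,\,(d/(r^3\Delta))^{k/2}\}$, then no algorithm that makes $Q$ queries to $\mathrm{VSTAT}(n)$ achieves $\|\hat F-F_U\|_2\le1/2$ with probability $1/3$.*

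**Theorem 2.2 (Upper bound).** *Let $F\in\mathcal F_m(B)$ and $\epsilon\le B/2$. Suppose that $\mathbb E\xi=0$ and $\|\xi\|_p\le Bp$ for all $p\ge2$. There is an algorithm that, given $m$, $B$, $\epsilon$ and $d\exp((B/\epsilon)^C)$ samples, returns $\hat F$ with $\|\hat F-F\|_2\le\epsilon$ with probability at least $0.99$. It runs in time $d^3\exp((B/\epsilon)^C)$ in real arithmetic with exact singular value decompositions.*

For $r\asymp(B/\epsilon)^{2/m}$, the function $2\epsilon F_U$ belongs to $\mathcal F_m(B)$. So, in the sense of Thm. 2.1, the factor $\exp((B/\epsilon)^{\Theta(1)})$ in Thm. 2.2 is necessary.

## 3 Technical results and proofs

Sec. 3.1 and 3.2 construct the polynomial (4). Sec. 3.3 turns it into the link of Thm. 2.1. Sec. 3.4 states the lemma behind Thm. 2.2.

### 3.1 Cancelling many powers at fixed degree

**Theorem 3.1.** *Let $k\ge3$. For every $L\ge2$ there is a polynomial $g$ of degree $2k$ in at most $L^C$ variables, with mean zero and variance one, such that:*

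1. *$\mathbb E[v\,g^\ell]=0$ for all $0\le\ell\le L$ and all mean-zero polynomials $v$ of degree less than $k$;*
2. *each variable can be negated, together with one other, without changing $g$;*
3. *$\mathbb E[\nabla g\nabla g^T]$ has condition number at most $C$.*

We use variables $x_{a,i,j}$ with $a\in[L]$, $i\in[q]$ and $j\in[k]$, where $q$ is a sufficiently large fixed power of $L$. Define
$$\pi_{a,i}=\prod_{j=1}^kx_{a,i,j},\qquad \zeta_a=\frac1{\sqrt q}\sum_{i=1}^q\pi_{a,i},\qquad \rho=q^{-1/(4k)}.$$
Let $\mathcal P$ be the space of mean-zero polynomials of degree less than $k$, and let $\Pi$ be the orthogonal projection onto it. Note that $\Pi\zeta_a=0$.

The next lemma, proved in Sec. B.1, quantifies how closely $\zeta$ resembles an independent Gaussian vector. Since $L\ge2$, we absorb constants into powers of $L$.

**Lemma 3.1 (Lifted features).** *(a) If $f$ is a polynomial of degree at most $D$ and $|\beta|\le2L$, then*
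$$|\mathbb E[f\,\mathrm{He}_\beta(\zeta)]|\le L^{C|\beta|}\rho^{(k|\beta|-D)_+}\|f\|_2 .$$
*(b) If $v,e\in\mathcal P$, then $|\mathbb E[v\,e\,\zeta_a]|\le Cq^{-1/2}\|v\|_2\|e\|_2$.*

### 3.2 Proof of Theorem 3.1

Let $\varphi_a=\pi a/(L+1)$ and $c_a=2+\cos\varphi_a\in[1,3]$. For $u\in\mathcal P^L$, let $g_u$ be given by (4).

*Expansion in the lifted variables.* We work in the ring $\mathcal R=\mathbb R[z]/(z^{L+1})$ and put
$$\theta=\frac z{1+4z+z^2}.$$
Since $\theta=z+O(z^2)$, the powers $1,\theta,\dots,\theta^L$ form a basis of $\mathcal R$. Property 1 for $g_u$ is therefore equivalent to the single equation $\Pi e^{\theta g_u}=0$ over $\mathcal R$.

We have $e^{\theta g_u}=\Phi(\zeta+u)$, where
$$\Phi(Y)=\exp\Big(\theta\sum_ac_a(1+Y_a)^2\Big)$$
is a polynomial of degree $2L$ with coefficients in $\mathcal R$. For $\eta\sim\mathcal N(0,I_L)$ we have $\mathbb E\,\mathrm{He}_\alpha(\eta+s)=s^\alpha$. So the Hermite coefficients of $\Phi$ are the monomial coefficients of $s\mapsto\mathbb E\Phi(\eta+s)$. The moment generating function of the noncentral chi-square law gives
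$$\mathbb E\Phi(\eta+s)=Z\exp\Big(\sum_a\psi_a(2s_a+s_a^2)\Big)=:Z\sum_\alpha A_\alpha s^\alpha .$$
Here $Z$ is invertible in $\mathcal R$, and
$$\psi_a=\frac{c_a\theta}{1-2c_a\theta}=\frac{c_az}{1-2z\cos\varphi_a+z^2}=c_a\sum_{j=1}^L\frac{\sin(j\varphi_a)}{\sin\varphi_a}z^j. \tag{7}$$
Since $\Pi1=\Pi\zeta_a=0$, our equation becomes
$$2\sum_a\psi_au_a+\sum_{2\le|\alpha|\le2L}A_\alpha\,\Pi\,\mathrm{He}_\alpha(\zeta+u)=0. \tag{8}$$

*Inverting the linear part.* Let $|\cdot|_1$ be the sum of the absolute values of the coefficients in $z$. This norm is submultiplicative, and $|\psi_a|_1\le3L^2$ by (7). With $t=1/(9L^3)$,
$$\sum_\alpha|A_\alpha|_1t^{|\alpha|}\le\exp\big(3L^3(2t+t^2)\big)\le e .$$
The sine vectors are orthogonal:
$$\sum_{j=1}^L\sin(j\varphi_a)\sin(j\varphi_b)=\tfrac{L+1}2\,\mathbf 1_{a=b}.$$
Hence every $f\in z\mathcal R$ can be written as $\sum_a\beta_a\psi_a$ with $|\beta_a|\le|f|_1$. For $\alpha\ne0$ we may thus write $A_\alpha=2\sum_ab_{a,\alpha}\psi_a$, where
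$$\sum_{|\alpha|=j}|b_{a,\alpha}|\le L^{Cj}\qquad\text{for all }a\text{ and all }j\ge1. \tag{9}$$
Equation (8) holds whenever $u=\Psi(u)$, where
$$\Psi_a(u)=-\sum_{2\le|\alpha|\le2L}b_{a,\alpha}\,\Pi\,\mathrm{He}_\alpha(\zeta+u).$$

*The remainder is a contraction.* Give $\mathcal P^L$ the norm $\|u\|=\max_a\|u_a\|_2$. For $|\alpha|=j\ge2$, Lemma 3.1(a) with $D=k-1$ gives $\|\Pi\,\mathrm{He}_\alpha(\zeta)\|_2\le(L^C\rho)^j$. By (9) and the choice of $q$,
$$\|\Psi(0)\|\le\sum_{j\ge2}(L^C\rho)^j\le\rho/2 .$$

Next let $\|u\|\le\rho$, let $v,e\in\mathcal P$ have unit norm, and let $1\le|\alpha|=j\le2L$. We claim that
$$|\mathbb E[v\,e\,\mathrm{He}_\alpha(\zeta+u)]|\le(L^C\rho^{1/3})^j. \tag{10}$$
Expand
$$\mathrm{He}_\alpha(\zeta+u)=\sum_{\beta+\gamma=\alpha}\binom\alpha\beta u^\gamma\,\mathrm{He}_\beta(\zeta).$$
The binomial coefficients sum to $2^j$, so it suffices to bound one term. Put $i=|\gamma|$. The polynomial $f=veu^\gamma$ has degree at most $D=(k-1)(i+2)$. Hölder's inequality and hypercontractivity give $\|f\|_2\le L^{Cj}\rho^i$. There are three cases.

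* If $|\beta|\ge i+2$, then $k|\beta|-D\ge|\beta|$. Lemma 3.1(a) bounds the term by $L^{Cj}\rho^j$.
* If $|\beta|\le i+1$ and $i\ge1$, then $i\ge j/3$. Lemma 3.1(a) bounds the term by $L^{Cj}\rho^{j/3}$.
* If $|\beta|=1$ and $i=0$, Lemma 3.1(b) bounds the term by $Cq^{-1/2}\le C\rho$.

This proves (10).

Differentiating $\mathrm{He}_\alpha$ in its $b$th argument lowers $\alpha_b$ by one and multiplies by $\alpha_b$. By (9) and (10), the derivative of $\Psi$ on the ball $\|u\|\le\rho$ therefore has norm at most
$$\sum_{j\ge2}L^{Cj}\,j\,(L^C\rho^{1/3})^{j-1}\le\tfrac12 .$$
Thus $\Psi$ maps the ball into itself and is a contraction on it. Its iterates from $0$ converge to a fixed point $u$.

*Putting things together.* The polynomial $g_u$ has degree exactly $2k$. Centering and rescaling it preserves Property 1, and we let $g$ be the result.

Consider the maps that negate two variables of one monomial $\pi_{a,i}$, permute the variables of one monomial, or permute the monomials of one $\zeta_a$. They fix $\zeta$ and commute with $\Pi$. So they fix every iterate, and hence $g$. This gives Property 2.

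Since $k\ge3$, for any two variables one of these maps negates the first and not the second. Therefore $\mathbb E[\nabla g_u\nabla g_u^T]$ is diagonal. By the permutations, it is constant on the $kq$ variables of each $\zeta_a$. The gradient of $g_u$ in those variables is $2c_a(1+\zeta_a)\nabla\zeta_a$, up to an error of $L^2$ norm at most $CL\rho$. Negating one variable in every monomial shows that $\mathbb E[\zeta_a|\nabla\zeta_a|^2]=0$, so
$$\mathbb E\big[(1+\zeta_a)^2|\nabla\zeta_a|^2\big]=k+\mathbb E\big[\zeta_a^2|\nabla\zeta_a|^2\big]\in[k,C].$$
This gives Property 3. ∎

### 3.3 From powers to arbitrary transformations

We take $G$ to be a normalized sum of independent copies of $g$. Seen from one copy, the others act as noise, which hides the powers beyond the $L$th. The following is proved in Sec. B.2.

**Proposition 3.1.** *For every $r\ge C$ there is a polynomial $G$ with the degree, normalization and conditioning stated in Thm. 2.1 such that*
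$$\mathbb E[h_\alpha\mid G]=0\ \ \text{ if }|\alpha|=1,\qquad \|\mathbb E[h_\alpha\mid G]\|_2\le\lambda:=\exp(-r^c)\ \ \text{ if }2\le|\alpha|<k .$$

### 3.4 A large power reveals a new direction

The converse of Thm. 3.1 is that a network of bounded norm cannot cancel more than polynomially many powers. We need this conditionally on the directions found so far. The proof is in Sec. B.3.

**Lemma 3.2.** *For every $\epsilon\le c$ there is an integer $L$ with $1/\epsilon\le L\le\epsilon^{-C}$ such that the following holds. If $F\in\mathcal F_m(1)$ and $\|F-\mathbb E[F\mid x_V]\|_2\ge\epsilon$, then some integer $p\le L$ and some unit vector $v\perp V$ satisfy*
$$\big\|\mathbb E[F^p\,\mathrm{He}_2(v^Tx)\mid x_V]\big\|_2\ge1/L .$$

## A Proofs for Section 2

### A.1 Proof of Theorem 2.1

Take $G$ from Proposition 3.1. Let $a_\alpha(y)=\mathbb E[h_\alpha(U^Tx)\mid y]$ under $P_U$. This function does not depend on $U$. By Jensen's inequality, whatever the noise,
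$$\Lambda_\alpha:=\mathbb E\,a_\alpha(y)^2\le\|\mathbb E[h_\alpha\mid G]\|_2^2\le1 .$$

Let $U'$ be an independent copy of $U$, and put $M_i=U_i^TU_i'$. The $M_i$ are independent, and
$$\langle h_\alpha(U^T\cdot),h_\beta(U'^T\cdot)\rangle=\mathbf 1_{\alpha=\beta}\,M^\alpha .$$
Define $\Xi(M)=\sum_{\alpha\ne0}\Lambda_\alpha M^\alpha$. Coefficient by coefficient, $\Xi$ is dominated by $\bar\Xi(\sum_iM_i)$, where
$$\bar\Xi(S)=\lambda^2\sum_{j\ge2}S^j+\sum_{j\ge k}S^j,\qquad\text{so that}\quad\bar\Xi(S)\le2\lambda^2S^2+2S^k\quad\text{for }0\le S\le\tfrac12. \tag{11}$$
Below, powers of $r$ that multiply $\lambda^2$ are absorbed by decreasing $c$.

**1. Low-degree tests.** For a test of degree $D$ we have $\mathbb E_1f=\mathbb E_0[f\mathcal L]$, where
$$\mathcal L=\mathbb E_U\sum_{|\alpha_1|+\dots+|\alpha_n|\le D}\ \prod_{i=1}^na_{\alpha_i}(y_i)\,h_{\alpha_i}(U^Tx_i).$$
By Cauchy–Schwarz, it suffices to show that $\mathbb E_0\mathcal L^2\le1.01$.

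Now $\mathbb E_0\mathcal L^2$ is the expectation of the terms of degree at most $D$ in $(1+\Xi(M))^n$. The moments of $M_i$ are nonnegative and at most those of $\mathcal N(0,1/d')$. So $\mathbb E(\sum_iM_i)^j\le(j\nu)^{j/2}$ with $\nu=2r^2/d$. The $j$th coefficient of $\exp(n\bar\Xi)$ is at most $R^{-j}\exp(n\bar\Xi(R))$ for any $R\in(0,1)$. Taking $R_j=300\sqrt{j\nu}$ gives
$$\mathbb E_0\mathcal L^2-1\le\sum_{j=1}^D300^{-j}\exp\big(n\bar\Xi(R_j)\big).$$
The assumption on $n$ gives $R_j\le1/2$ and, by (11), $n\bar\Xi(R_j)\le j$. The sum is then at most $\sum_{j\ge1}(e/300)^j<0.01$.

**2. Statistical queries.** For a set $A$ of matrices $U$, let $P_A$ be the average of $P_U$ conditioned on $U\in A$. We first show that
$$\mathbb P(A)\ge\frac1{20Q}\quad\Longrightarrow\quad\chi^2(P_A\,\|\,P_0)\le\frac1{10n}. \tag{12}$$

Replace $x$ by $tx+\sqrt{1-t^2}\,x'$, where $t<1$ and $x'$ is an independent Gaussian vector. By Mehler's formula, $P_U$ then has the density
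$$\sum_\alpha t^{|\alpha|}a_\alpha(y)h_\alpha(U^Tx)\in L^2(P_0).$$
The smoothed mixture thus has divergence $\mathbb E[\Xi(t^2M)\mid U,U'\in A]$. The $\chi^2$ divergence is lower semicontinuous under weak convergence. Letting $t\to1$ yields
$$\chi^2(P_A\,\|\,P_0)\le\mathbb E\big[\Xi(|M_1|,\dots,|M_r|)\bigm|U,U'\in A\big].$$

Let $\eta^2=C_1\Delta/d'$, with $C_1$ large. The assumption on $n$ gives $r\eta\le1/2$ and $\bar\Xi(r\eta)\le1/(20n)$. The event $\mathcal B=\{\max_i|M_i|>\eta\}$ has probability at most $2r(Qd)^{-C_1/2}$. Outside $\mathcal B$, the integrand is at most $1/(20n)$.

Everywhere, the integrand is at most $\prod_i(1-|M_i|)^{-1}$. The density of $M_i$ is proportional to $(1-s^2)^{(d'-3)/2}$, so $\mathbb E(1-|M_i|)^{-2}\le1+C/\sqrt{d'}$. As $r\le\sqrt{d'}$, the product has $L^2$ norm at most $C$. The contribution of $\mathcal B$ is therefore at most $CQ^2\,\mathbb P(\mathcal B)^{1/2}$. This is below $1/(20n)$, because $n\le d^{k/2}$ and $C_1$ is large. This proves (12).

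Now fix a query $f$, with means $p_0$ under $P_0$ and $p_U$ under $P_U$. Put $\tau^2=p_0(1-p_0)/(10n)$. By (12) and Cauchy–Schwarz, each of the two sets $\{U:\pm(p_U-p_0)>\tau\}$ has probability less than $1/(20Q)$. For every other $U$,
$$|p_U-p_0|^2\le\frac{p_U(1-p_U)+|p_U-p_0|}{10n},$$
so $p_0$ is a valid answer.

Fix the algorithm's random bits and answer every query by $p_0$. All $Q$ answers are valid with probability at least $0.9$ over $U$, and the resulting output $\hat F$ does not depend on $U$. If $\hat F$ is within $1/2$ of both $F_U$ and $F_{U'}$, then
$$\tfrac12\le\langle F_U,F_{U'}\rangle\le\max_i|M_i| .$$
So $\hat F$ is accurate for a set of $U$ of probability at most $\mathbb P(\mathcal B)^{1/2}\le0.1$. The success probability is at most $0.2$. ∎

### A.2 Proof of Theorem 2.2

Rescale so that $B=1$. We may assume that $\epsilon$ is small, and it suffices to reach error $2\epsilon$. Take $L$ from Lemma 3.2, and put $s=\exp(-L^3)$ and $f_i(x)=\mathbb E[y^i\mid x]$.

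For a subspace $V$, write $x_\perp=x_{V^\perp}$. Let $\mathbf M_V$ be the vertical stack of the matrices
$$M_{i,\alpha}=\mathbb E\big[y^i\,h_\alpha(x_V)\,(x_\perp x_\perp^T-I)\big],\qquad1\le i\le L,\quad|\alpha|\le mL .$$

**The algorithm.** Start from $V=\{0\}$. In each round, estimate $\mathbf M_V$ from fresh samples to within $s$ in operator norm. If the estimate has norm at least $2s$, add its top right singular vector to $V$ and repeat. Otherwise, output $\sum_{|\alpha|\le m}\hat c_\alpha h_\alpha(x_V)$, where $\hat c_\alpha$ is the mean of $y\,h_\alpha(x_V)$ over fresh samples.

**1. Number of rounds.** For a unit vector $v\perp V$, integration by parts gives
$$M_{i,\alpha}v=\mathbb E[h_\alpha(x_V)\,x_\perp\,\partial_vf_i].$$
By Bessel's inequality, each added vector satisfies
$$s^2\le|\mathbf M_Vv|^2\le\sum_i\|\partial_vf_i\|_2^2 .$$
The added vectors are orthonormal. Also $\|y\|_p\le(Cp)^m$, so $\sum_i\mathbb E|\nabla f_i|^2\le\exp(L^2)$. Hence at most $N=\exp(3L^3)$ vectors are added. We abort if this number is exceeded.

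**2. Accuracy at termination.** The polynomial $\mathbb E[f_i\,\mathrm{He}_2(v^Tx)\mid x_V]$ has Hermite coefficients $v^TM_{i,\alpha}v$. At termination, its norm is thus at most $|\mathbf M_Vv|\le3s$ for every unit $v\perp V$.

The relations $f_i=\sum_{j\le i}\binom ij\mathbb E[\xi^{i-j}]F^j$ form a unitriangular system with entries at most $(2L)^L$. For $p\le L$ we can therefore write $F^p=\sum_{i\le p}b_if_i$ with $\sum_i|b_i|\le\exp(CL^2\log L)$. It follows that
$$\big\|\mathbb E[F^p\,\mathrm{He}_2(v^Tx)\mid x_V]\big\|_2\le3s\exp(CL^2\log L)<1/L .$$
By Lemma 3.2, $\|F-\mathbb E[F\mid x_V]\|_2<\epsilon$. With $n_0$ samples, the output estimates $\mathbb E[F\mid x_V]$ with mean squared error at most $C(N+1)^m/n_0$.

**3. Estimating the matrices.** The stack has at most $L(N+1)^{mL}\le\exp(CL^4)$ blocks. In each, the weight $a=y^ih_\alpha(x_V)$ satisfies $\|a\|_4\le\exp(L^2)$. Clipping $a$ to $[-S,S]$ changes the block by at most $\sqrt2\|a\|_4^2/S$ in operator norm.

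After clipping, $a\,\mathrm{He}_2(v^Tx)$ has subexponential norm at most $CS$ for every unit $v$. Apply Bernstein's inequality on a $1/4$-net of the sphere. For $n_0\ge d+\log(1/\delta)$, the empirical block has error at most
$$CS\sqrt{(d+\log(1/\delta))/n_0}$$
with probability at least $1-\delta$. Choosing $S$, $1/\delta$ and then $n_0/d$ of the form $\exp(L^C)$ makes all estimates accurate enough, with total probability at least $0.99$. Since $L\le\epsilon^{-C}$, the sample and time bounds follow. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

*(a)* For $t\in[\rho,1]$,
$$|\mathbb E[f\,\mathrm{He}_\beta(\zeta)]|\le t^{-D}\|f\|_2\,\|T_t\mathrm{He}_\beta(\zeta)\|_2 .$$
The last norm factors over $a$, because the $\zeta_a$ use disjoint variables. It suffices to prove
$$\|T_t\mathrm{He}_j(\zeta_a)\|_2\le(L^Ct^k)^j\qquad\text{for }1\le j\le2L, \tag{13}$$
and then to take $t=\rho$ or $t=1$.

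Drop the index $a$, and use primes for functions of a $t^2$-correlated copy of $x$. The squared norm in (13) is $\mathbb E[\mathrm{He}_j(\zeta)\mathrm{He}_j(\zeta')]$. This is $(j!)^2$ times the coefficient of $\mu^j\nu^j$ in the formal series $K(\mu/\sqrt q,\nu/\sqrt q)^q$, where
$$K(\mu,\nu)=\mathbb E\exp\Big(\mu\pi_1+\nu\pi_1'-\frac{\mu^2+\nu^2}2\Big)=1+t^{2k}\mu\nu+\sum_{i\ge4}K_i(\mu,\nu).$$
Here $K_i$ is homogeneous of degree $i$. Odd degrees vanish because the law of $(\pi_1,\pi_1')$ is symmetric.

Only $i\le2j$ matters. For these $i$, hypercontractivity shows that the absolute values of the coefficients of $K_i$ sum to at most $H^i$, with $H=L^C$. So for every $R>0$, the coefficient we want is at most
$$R^{-2j}\exp\Big(t^{2k}R^2+q\sum_{i\ge4}(HR/\sqrt q)^i\Big).$$
Take $R=1/(2Ht^k)$. Since $t^k\ge q^{-1/4}$, we have $HR/\sqrt q\le q^{-1/4}/2$, and the exponent is below one. The squared norm is thus at most $e\,(j!)^2(2Ht^k)^{2j}$. This gives (13).

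*(b)* For $J\subseteq[k]$, let $\partial_{i,J}$ differentiate once in each $x_{a,i,j}$ with $j\in J$. Integration by parts gives
$$\mathbb E[v\,e\,\pi_{a,i}]=\sum_{J\subseteq[k]}\mathbb E[\partial_{i,J}v\cdot\partial_{i,J^c}e].$$
The terms $J=\emptyset$ and $J=[k]$ vanish, since $v$ and $e$ have degree less than $k$. For any other $J$, different $i$ give different partial derivatives. Hence $\sum_i\|\partial_{i,J}v\|_2^2\le k^k\|v\|_2^2$, and likewise for $e$. By Cauchy–Schwarz,
$$\sum_i|\mathbb E[v\,e\,\pi_{a,i}]|\le(2k)^k\|v\|_2\|e\|_2 .$$
Dividing by $\sqrt q$ completes the proof. ∎

### B.2 Proof of Proposition 3.1

Let $L=\lfloor r^{c_1}\rfloor$ with $c_1$ small. Take $g$ from Thm. 3.1, in $r_1\le L^C$ variables. Put $N=\lfloor r/r_1\rfloor$ and
$$G=\frac1{\sqrt N}\sum_{b=1}^Ng(x^{b}),$$
where the $x^b$ are disjoint groups of variables. By the choice of $c_1$, the number $N$ exceeds any prescribed power of $L$.

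The conditioning follows from Property 3, because $\mathbb E\nabla g=0$ by Property 1. The claim for $|\alpha|=1$ follows from Property 2. If $\alpha$ involves an unused variable, then $\mathbb E[h_\alpha\mid G]=0$. It remains to treat the other $\alpha$ with $2\le|\alpha|<k$.

**1. The characteristic function of $g$.** Let $\phi(\tau)=\mathbb Ee^{\mathrm i\tau g}$. We claim that
$$|\phi(\tau)|\le(1+\tau^2)^{-c}\qquad\text{for all }\tau. \tag{14}$$
We integrate by parts as in [12]. Put $\Gamma=|\nabla g|^2$, so that $\mathbb E\Gamma\ge1$. For $\eta\in(0,1]$,
$$\phi(\tau)=\mathbb E\Big[\frac{\eta\,e^{\mathrm i\tau g}}{\Gamma+\eta}\Big]+\frac1{\mathrm i\tau}\,\mathbb E\Big[e^{\mathrm i\tau g}\Big(\frac{x^T\nabla g-\operatorname{tr}\nabla^2g}{\Gamma+\eta}+\frac{\nabla g^T\nabla\Gamma}{(\Gamma+\eta)^2}\Big)\Big].$$
By Carbery–Wright, the first term has modulus at most $\sqrt\eta+\mathbb P(\Gamma\le\sqrt\eta)\le C\eta^{1/(4m)}$. Both numerators in the second term have $L^1$ norm at most $C$, so that term is at most $C/(|\tau|\eta^2)$.

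Taking $\eta=|\tau|^{-1/3}$ shows that $|\phi(\tau)|\le|\tau|^{-c}\le1/2$ for $|\tau|\ge C$. For smaller $\tau$, iterate the inequality $1-|\phi(2\tau)|^2\le4(1-|\phi(\tau)|^2)$ to get $1-|\phi(\tau)|^2\ge c\tau^2$. Together these give (14).

**2. Fourier inversion.** Let $S(t)=\mathbb E[h_\alpha e^{\mathrm itG}]$ and $\tau=t/\sqrt N$. The expectation factors over the groups. All factors have modulus at most one, and at least $N-k$ of them equal $\phi(\tau)$. At least one has the form $\mathbb E[ve^{\mathrm i\tau g}]$ with $v\in\mathcal P$ of unit norm. By Property 1 and Taylor's theorem, that factor has modulus at most
$$|\tau|^{L+1}\|g^{L+1}\|_2\le(L^C|\tau|)^{L+1}.$$
By (14) and Bernoulli's inequality, $|\phi(\tau)|^{N-k}\le(1+N'\tau^2)^{-(L+3)/2}$ with $N'=cN/L\ge1$. Hence
$$\int|S(t)|\,dt\le\sqrt N\Big(\frac{L^C}{\sqrt{N'}}\Big)^{L+1}\int\frac{d\tau}{1+N'\tau^2}\le e^{-7L}=:\omega .$$
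The signed measure $A\mapsto\mathbb E[h_\alpha\mathbf 1_{G\in A}]$ therefore has a density bounded by $\omega$. Split at $|G|=\omega^{-1/2}$, and use the Cauchy–Schwarz and Chebyshev inequalities on the tail. This gives $\|\mathbb E[h_\alpha\mid G]\|_1\le3\sqrt\omega$.

The $L^4$ norm of the same function is at most $\|h_\alpha\|_4\le C$. By interpolation, its $L^2$ norm is at most $C\omega^{1/6}\le e^{-L}$. ∎

### B.3 Proof of Lemma 3.2

Put $\delta_j=\epsilon^{(5m+3)^j}$ for $j\in[m]$, and $L=2\lceil\delta_m^{-10}\rceil$.

**1. Approximating subspaces.** Write $F$ as in (2), and let $w_t^\perp$ be the projection of $w_t$ on $V^\perp$. The matrix $\sum_t|a_t|\,w_t^\perp(w_t^\perp)^T$ has trace at most one. Let $W_j\subseteq V^\perp$ be spanned by its eigenvectors with eigenvalue above $\delta_j^5$, so that $\dim W_j\le\delta_j^{-5}$. Fix an orthonormal basis of each $W_j$.

For a unit vector $b\perp V+W_j$, Cauchy–Schwarz gives, at every $x$,
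$$(\partial_bF)^2\le\delta_j^5\sum_t|a_t|\,\sigma_t'(w_t^Tx)^2 .$$
Take the supremum over $b$ and apply the Poincaré inequality:
$$\|F-\mathbb E[F\mid x_{V+W_j}]\|_2^2\le m\delta_j^5 .$$

Now fix $x_V$, and let $f$ be $F$ as a function of the remaining coordinates. It is again a network. Its norm is at most $\sum_t|a_t|\,\mathbb E[\sigma_t(w_t^Tx)^2\mid x_V]^{1/2}$, which has mean at most one. Its variance is a nonnegative polynomial in $x_V$ with mean at least $\epsilon^2$. By hypercontractivity and the Paley–Zygmund and Markov inequalities, with probability at least $c$ over $x_V$,
$$\operatorname{Var}f\ge\epsilon^2/2,\qquad f\in\mathcal F_m(C),\qquad\|f-\mathbb E[f\mid x_{W_j}]\|_2\le C\delta_j^{5/2}\ \text{ for all }j. \tag{15}$$

Fix such an $x_V$, and let $f^{(i)}$ be the Hermite component of $f$ of degree $i$. Let $j\ge1$ be the largest index with $\|f^{(j)}\|_2\ge\delta_j$. It exists by (15). Put $\delta=\delta_j$, $W=W_j$ and $p=2\lceil\delta^{-10}\rceil$.

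**2. The $p$th moment is large.** We have $\langle f,f^{(j)}\rangle\ge\delta^2$ and $f\in\mathcal F_m(C)$. So some unit vector $w$ satisfies $|\langle f,h_j(w^Tx)\rangle|\ge c\delta^2$. For $s^2\le p$, Hölder's inequality gives
$$\Big|\sum_{i\le m}\frac{s^i}{\sqrt{i!}}\langle f,h_i(w^Tx)\rangle\Big|=\big|\mathbb E[f\,e^{sw^Tx-s^2/2}]\big|\le e\|f\|_p .$$
A polynomial of degree $m$ bounded by $A$ on $[-\sqrt p,\sqrt p]$ has $j$th coefficient at most $CAp^{-j/2}$. Therefore
$$\|f\|_p\ge c\delta^2p^{j/2}\ge1. \tag{16}$$

**3. That moment comes from large $|x_W|$.** Let $\bar f=\mathbb E[f^{(j)}\mid x_W]$. Apply hypercontractivity separately to the components of $f-\bar f$ of degree below, equal to and above $j$. By (15) and the choice of $j$,
$$\|f-\bar f\|_p\le C\big(p^{(j-1)/2}+\delta^{5/2}p^{j/2}+\delta^{5m+3}p^{m/2}\big)\le C\delta^{5/2}p^{j/2}.$$
On the event $\mathcal E=\{|x_W|^2\le4\delta^{-5}\}$, Cauchy–Schwarz in the Hermite basis gives
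$$|\bar f|\le C(\dim W+|x_W|^2)^{j/2}\le C\delta^{-5j/2}\le C\delta^{5/2}p^{j/2}.$$
Comparing with (16), we get $\|f\mathbf 1_{\mathcal E}\|_p\le\frac12\|f\|_p$ for small $\epsilon$. So at least three quarters of $\mathbb Ef^p$ comes from outside $\mathcal E$, and
$$\mathbb E\big[f^p(|x_W|^2-\dim W)\big]\ge2\delta^{-5}\,\mathbb Ef^p>\dim W .$$
Hence one of the fixed basis vectors $v$ of $W$ satisfies $\mathbb E[f^p\,\mathrm{He}_2(v^Tx)]\ge1$.

The pair $(p,v)$ depends on $x_V$, but it takes at most $m\delta_m^{-5}$ values. One value therefore works with probability at least $c\delta_m^5$ over $x_V$. For that value, the norm in the lemma is at least $c\delta_m^{5/2}\ge1/L$. ∎
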